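\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poi}{\mathrm{poi}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\db}{\bar\partial}
\newcommand{\tm}{\tau_{\rm mom}}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1.}\ }
\title{Counts and Ranks: the Sample Complexity of Telling Apart
Two Distributions Known up to Relabeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
We are given samples from distributions $P$ and $Q$ on $[n]$, and must decide which of
them produced a third sample. Even-Dar and Sandler showed that about
$\|P+Q\|_2/\|P-Q\|_2^2$ samples are necessary and sufficient for weakly disjoint pairs
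that satisfy certain norm conditions. We determine the number of samples up to an absolute
constant factor for \emph{every} pair, when the pair is known up to a relabeling of the
domain and the error probability is constant. The answer is an explicit formula in the
distribution of the counts and the \emph{rank} of a single element. Without the rank, the
formula can be wrong by a logarithmic factor. For pairs without high-frequency elements we
also give a closed form, attained by one algorithm that is told only a suitable sample size.
\end{abstract}

\section{Introduction}
Deciding whether two sources of data follow the same law is a basic task of distribution
testing. At constant $L_1$ distance on a domain of size $n$, it takes $\Theta(n^{2/3})$
samples in the worst case~\cite{batu,valiant,cdvv}. Many pairs are much easier, which
raises the question of what makes a \emph{given} pair hard.

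Even-Dar and Sandler~\cite{es} proposed the parameter $\|P+Q\|_2/\|P-Q\|_2^2$. Their
algorithm attains it up to logarithmic factors if no element is expected to appear in the
sample; the logarithms were later removed~\cite{cdvv}. Their lower bound holds even for
algorithms that know the pair up to relabeling. However, it requires bounds on
$\|P+Q\|_\infty$ and $\|P-Q\|_3$, and it applies only to \emph{weakly disjoint} pairs, in
which every element has $p_i=q_i$ or $p_iq_i=0$. They asked how to handle high-frequency
elements, and conjectured that the result extends to all pairs.

\paragraph{Our Contribution}
We remove all of these assumptions. We define a parameter $\tau(P,Q)$ and prove that an
algorithm that knows the pair up to relabeling needs $\Theta(\tau(P,Q))$ samples, for
every pair. The parameter records how often an element was seen, and also how many
elements were seen more often. This rank is useful because the algorithm knows exactly how
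many elements have each probability, so the other counts say something about which element
is left. We show that ignoring the rank can cost a logarithmic factor, while all further
information is worth only a constant factor.

The closest later work is that of Acharya et al.~\cite{ach}, who use the same benchmark.
If the informed algorithm needs $s$ samples, they show that one universal algorithm needs
$\tilde O(s^{3/2})$, and that every universal algorithm sometimes needs
$\tilde\Omega(s^{7/6})$. Thus knowledge of the pair cannot be dropped from our main
theorem. Their results do not determine $s$ itself. Blanc, Canonne and
Waingarten~\cite{bcw} match the analogous benchmark for uniformity testing up to
polylogarithmic factors. The bounds of~\cite{dk,lcs} depend on one distribution and an
$L_1$ radius rather than on the pair, and those of~\cite{lcs} are tight up to logarithms.

Technically, we study the best permutation-invariant rule in a compound decision problem.
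Earlier work~\cite{gr,hn,lh} compares it with rules that see one coordinate, with an
additive error that grows with the range of the parameters. We need an error that is
$O(1)$ for every range. We obtain it from an almost analytic extension of the optimal rule.

\paragraph{Paper Overview}
Sections~\ref{sec:prob} and~\ref{sec:res} state the problem and the results.
Section~\ref{sec:pre} reduces lower bounds to guessing the source of one sample.
Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:low} proves the main
lemma. Proofs that are not given in the text are in the appendix.

\section{Problem Formulation}\label{sec:prob}
Let $P=(p_i)$ and $Q=(q_i)$ be distinct distributions on $[n]$.

\begin{problem}[Distinguishability under an unknown permutation~\cite{es}]
An unknown permutation $\pi$ of $[n]$ and an unknown $T\in\{P,Q\}$ are fixed. Given $s$
samples from each of $\pi P$, $\pi Q$ and $\pi T$, decide whether $T=P$ or $T=Q$.
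\end{problem}

Let $s^*(P,Q)$ be the least $s$ for which some algorithm, which may depend on $(P,Q)$, is
correct with probability at least $2/3$ for all $\pi$ and $T$. Majority voting reduces the
error to $\delta$ at the cost of a factor $O(\log(1/\delta))$. An algorithm can start by
relabeling at random, so only label-invariant algorithms matter. We may therefore delete
the elements with $p_i=q_i=0$.

For a real \emph{scale} $s>0$ put
\[
\mu_i=s(p_i+q_i),\qquad \beta_i=\frac{p_i-q_i}{p_i+q_i}.
\]

\begin{definition}
Let $X_i,Y_i,N_i$, $i\in[n]$, be independent Poisson variables with means
$sp_i,sq_i,\mu_i$, and let $R_i=|\{l:N_l>N_i\}|$. The \emph{ranked signature} of $i$ is
$\sigma_i=(X_i,Y_i,N_i,R_i)$.
\end{definition}

\section{Results}\label{sec:res}
With the convention $0/0=0$, define
\[
\Phi_s=s\sum_\sigma
\frac{\bigl(\sum_i(p_i-q_i)\Pr[\sigma_i=\sigma]\bigr)^2}
     {\sum_i(p_i+q_i)\Pr[\sigma_i=\sigma]},
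\qquad \tau(P,Q)=\inf\{s:\Phi_s\ge1\}.
\]
Each $\Pr[\sigma_i=\sigma]$ is a product of three Poisson probabilities and one point
probability of a sum of independent Bernoulli variables. No sum over permutations appears.

\begin{theorem}\label{thm:main}
For every pair $P\ne Q$ we have $s^*(P,Q)=\Theta(\tau(P,Q))$, with absolute constants.
\end{theorem}

Let $\Phi^\circ_s$ and $\tau^\circ$ be defined in the same way, with $R_i$ deleted from the
signature.

\begin{theorem}\label{thm:rank}
There is a sequence of pairs with $s^*\to\infty$ and $\tau^\circ=\Omega(s^*\log s^*)$.
\end{theorem}

In the low-frequency regime of~\cite{es} there is a closed form. Put $u_i=p_i+q_i$,
$d_i=p_i-q_i$ and
\[
\tm=\min_{r\ge2}\ r\left(\frac{\sum_iu_i^r}
{(\sum_iu_i^{r-1}d_i)^2+(\sum_iu_i^{r-2}d_i^2)^2}\right)^{1/r}.
\]
The minimum is over integers. It is attained because the $r$th term is $\Omega(r)$.

\begin{theorem}\label{thm:light}
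(a) Algorithm~\ref{alg:mom} is given only a number $s$ and uses $O(s)$ samples. It is
correct with probability at least $2/3$ on every pair with
$\tm\le s\le1/\|P+Q\|_\infty$.

(b) Every pair has $s^*=\Omega(\min\{\tm,1/\|P+Q\|_\infty\})$.
\end{theorem}

Part (b) is close to Valiant's moment-based lower bound~\cite{valiant}, and we include it
to show that (a) is tight. The term $r=2$ gives $\tm\le2\|P+Q\|_2/\|P-Q\|_2^2$. For weakly
disjoint pairs this term is of exactly that order, and the terms $r\ge3$ are
$\Omega(1/\|P-Q\|_3)$. So Theorem~\ref{thm:light} recovers both sample bounds
of~\cite{es}, up to constants.

It also shows that their lower bound does not extend to all pairs. Take $k$ elements with
$u_i=1/k$, $d_i=k^{-1/8}u_i$, and $2k$ elements with $u_i=1/(2k)$, $d_i=-k^{-1/8}u_i$. All
terms of their bound are $\Omega(k^{3/4})$, but $O(k^{5/8})$ samples suffice.

\section{Preliminaries}\label{sec:pre}
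The letters $c,C$ denote positive absolute constants that may change from line to line.
Three further constants are chosen afterwards, in this order: a small $a$, a much smaller
$\eps$, and a large $L_0$. The constants hidden in $O(\cdot)$ and $\lesssim$ may depend on
these three, but $c$ and $C$ do not. We write
$\poi(\lambda,k)=e^{-\lambda}\lambda^k/k!$, also for complex $\lambda$. For $\mu>0$ and a
Poisson variable $U$ with mean $\mu$,
\begin{equation}\label{eq:poi}
\mu\,\E\phi(U)=\E[U\phi(U-1)],\qquad
\sum_k\frac{|\poi(\lambda,k)|^2}{\poi(\mu,k)}=e^{|\lambda-\mu|^2/\mu}.
\end{equation}

\subsection{Guessing the Source of One Sample}
Let $\pi$ be uniformly random. A \emph{signed sample} is a fair sign, together with a draw
from $\pi P$ if the sign is $+$ and from $\pi Q$ otherwise. An observer receives two
batches of signed samples, each of Poisson size with mean $2\eps s$. The signs of the second
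batch are hidden. Element $i$ thus has a triple $W_i=(W_i^+,W_i^-,W_i^0)$ of independent
Poisson counts with means $\eps sp_i,\eps sq_i,\eps\mu_i$.

Let $f_i$ be the observer's posterior mean of $\beta$ at the label $\pi(i)$. This is also
the posterior mean of each hidden sign with that label. We can write
$f_i=f(W_i;(W_l)_{l\ne i})$, where $|f|\le1$ and $f$ is symmetric in its last $n-1$
arguments. For every $\phi$ with the same symmetry,
\begin{equation}\label{eq:orth}
\sum_i\E[\beta_i\phi_i]=\sum_i\E[f_i\phi_i].
\end{equation}
The observer's total advantage is $J_s=\sum_i\E[W_i^0f_i^2]$.

\begin{lemma}\label{lem:J}
(a) $s^*\gtrsim s/(1+J_s)$.
(b) If $s'\le\eps s/2$, then $J_s\ge(\eps s/s')\Phi_{s'}$.
\end{lemma}

\subsection{Crowded Counts}
For a triple $w$ let $|w|$ be the sum of its entries. Put $K_i(w)=\Pr[W_i=w]$,
$K_i[m]=\Pr[|W_i|=m]=\poi(2\eps\mu_i,m)$ and
\[
\lambda_w=\sum_iK_i(w),\quad \bar\beta_w=\frac{\sum_i\beta_iK_i(w)}{\lambda_w},\quad
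\lambda_m=\sum_iK_i[m],\quad V_m=\sum_i\beta_i^2K_i[m].
\]
Write $J_s=\sum_wJ(w)$, where $J(w)=w^0\sum_i\E[f_i^2;W_i=w]$. Call $m\ge1$ \emph{crowded}
if $\lambda_m\ge100^m$, and \emph{sparse} otherwise. Call $w$ crowded if $w^0\ge1$ and
$|w|$ is crowded, and let
\[
\Sigma=\sum_{w\text{ crowded}}w^0\lambda_w\bar\beta_w^2 .
\]
The next lemma rests on the fact that elements with equal triples receive equal guesses.
This is the natural-oracle comparison of Orlitsky and Suresh~\cite{os}.

\begin{lemma}\label{lem:crowd}
(a) $\sum_{|w|=m}J(w)\le mV_m$.

(b) Suppose $V_m\le3\sqrt{\lambda_m}$ for all $m\ge2$. Then
$\lambda_w\ge8^{-|w|}\lambda_{|w|}/2$ for crowded $w$, and
$\sum_{w\text{ crowded}}J(w)\le2\Sigma+C$.
\end{lemma}

\section{Algorithm and Analysis}\label{sec:alg}
A \emph{score} is a complex function $g$ of the ranked signature for which all
$g_i=g(\sigma_i)$ are square integrable. Let $\E_l$ average over $(X_l,Y_l,N_l)$ only, and
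put
\[
D=\sum_i\mu_i\beta_ig_i,\qquad
\cost_l=\mu_l\E|g_l|^2+\tfrac1{100}\E|D-\E_lD|^2 .
\]
The score is \emph{separating} if $|\E D|^2>\sum_l\cost_l$. In that case its real or its
imaginary part is separating too.

\begin{algorithm}[ht]
\caption{Testing with a score}\label{alg:score}
{\it Input:} A scale $s$ and a real separating score $g$ with $\E D>0$.\\
{\it Output:} ``P'' or ``Q''.\\
{\it Description:}
\begin{enumerate}
\item Obtain the ranked signatures from two samples of $P$ and two of $Q$, each of Poisson
size with mean $s$.
\item Take one more such sample from each of $P,Q,T$, with counts $X_i',Y_i',Z_i$. Compute
$S=\sum_ig(\sigma_i)(2Z_i-X_i'-Y_i')$.
\item Repeat $600$ times. Report ``P'' if the average of $S$ is positive, and ``Q''
otherwise.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:alg}
If there is a separating score at scale $s\ge1$, then $s^*=O(s)$.
\end{lemma}
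\begin{proof}
Algorithm~\ref{alg:score} is label-invariant. Given the signatures, $S$ has mean $D$ if
$T=P$ and mean $-D$ if $T=Q$. Its conditional variance is at most $5\sum_i\mu_ig_i^2$. The
Efron--Stein inequality gives $\mathrm{Var}\,D\le\sum_l\E(D-\E_lD)^2$. Hence
$\mathrm{Var}\,S\le100(\E D)^2$, and by Chebyshev's inequality the error is at most $1/6$.
Aborting after $Cs$ samples adds at most $1/6$. \qed
\end{proof}

The converse is our main lemma. It is proved in Section~\ref{sec:low}.

\begin{lemma}\label{lem:main}
If there is no separating score at scale $s$, then $J_s=O(1)$.
\end{lemma}

\proofof{Theorem~\ref{thm:main}}
By Cauchy--Schwarz, every score has $|\E D|^2\le\Phi_s\sum_i\mu_i\E|g_i|^2$. So for
$s<\tau$ no score is separating, and Lemmas~\ref{lem:main} and~\ref{lem:J}(a) give
$s^*\gtrsim\tau$. In particular $\tau$ is finite. Also $\tau\ge1/2$, since $\Phi_s\le2s$.

Now choose $s'\le2\tau$ with $\Phi_{s'}\ge1$, and let $s$ be a large constant multiple of
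$\tau$. By Lemma~\ref{lem:J}(b), $J_s\ge\eps s/(2\tau)$, which exceeds the bound of
Lemma~\ref{lem:main}. So a separating score exists, and Lemma~\ref{lem:alg} gives
$s^*=O(\tau)$. \qed

\paragraph{Low-frequency pairs}
Here collisions of all orders replace the score.

\begin{algorithm}[ht]
\caption{Testing with signed collisions}\label{alg:mom}
{\it Input:} A number $s$. Below, $\Lambda$ is a large absolute constant.\\
{\it Output:} ``P'' or ``Q''.\\
{\it Description:}
\begin{enumerate}
\item Take samples of Poisson size with mean $\Lambda s$ from $T$ and from $Q$. Give the
former sign $+1$ and the latter sign $-1$.
\item For $r\ge2$ and $j\in\{0,1,2\}$, consider the ordered $r$-tuples of distinct draws
that show the same element. Let $\hat M_{r,j}$ be $\Lambda^{-r}$ times the sum, over these
tuples, of the product of the first $j$ signs.
\item Report ``P'' if $\hat M_{r,1}^2+\hat M_{r,2}^2>\frac1{10}r^r(\hat M_{r,0}+r^r)$ for
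some $r$, and ``Q'' otherwise.
\end{enumerate}
\end{algorithm}

\proofof{Theorem~\ref{thm:light}(a)}
Define $\mu_i\le2$ and $\beta_i$ from the pair $(T,Q)$. The mean of $\hat M_{r,j}$ is
$M_{r,j}=\sum_i\mu_i^r\beta_i^j$. Grouping pairs of tuples by the number $k$ of shared
draws gives
\[
\mathrm{Var}\,\hat M_{r,j}\le\sum_{k=1}^r\binom rk^2\frac{k!}{\Lambda^k}M_{2r-k,0}
\le\frac{r!\,M_{r,0}}{\Lambda}\sum_{k=1}^r\binom rk\frac{2^{r-k}}{(r-k)!}
\le\frac{2^{r+1}r!\,M_{r,0}}{\Lambda}.
\]
The series $\sum_r2^rr!/r^r$ converges. So for large $\Lambda$, with probability at least
$5/6$ we have $|\hat M_{r,j}-M_{r,j}|\le0.01\sqrt{r^rM_{r,0}}$ for all $r$ and $j$. Then
$\hat M_{r,0}+r^r$ is within one percent of $M_{r,0}+r^r$.

If $T=Q$, then $M_{r,1}=M_{r,2}=0$ and the output is ``Q''. If $T=P$, then $s\ge\tm$ gives
an $r$ with $M_{r,1}^2+M_{r,2}^2\ge r^rM_{r,0}$. Since $|M_{r,j}|\le M_{r,0}$, this forces
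$r^r\le2M_{r,0}$. The left side of the test is then at least $0.9r^rM_{r,0}$, and the right
side is at most $0.31r^rM_{r,0}$. As before, we abort after $Cs$ samples. \qed

\section{Lower Bounds for Arbitrary Distributions}\label{sec:low}
We now prove Lemma~\ref{lem:main}, so we assume throughout that no score is separating.
After disposing of the crowded counts, we view the expected guess at $i$ as a function of
$\mu_i$ and extend it to the complex plane. Cauchy's formula splits the extension into a
part that can be estimated from counts and a mixture of poles. The poles can be estimated
from ranks.

A \emph{rank-free} score is one that does not depend on $R_i$. For such scores the
assumption gives
\begin{equation}\label{eq:free}
\Bigl|\sum_i\mu_i\beta_i\E g_i\Bigr|^2\le
\sum_i\bigl(\mu_i+\tfrac1{100}\mu_i^2\beta_i^2\bigr)\E|g_i|^2 .
\end{equation}
By Jensen's inequality, $g$ may also use private coins here.

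\subsection{Crowded Counts and Distant Elements}
\begin{lemma}\label{lem:far}
(a) $\sum_{w\text{ crowded}}J(w)=O(1)$.

(b) Let $m\ge2$ be sparse and $2\eps L\le m<4\eps L$. Then
$\sum\beta_i^2K_i[m]\le5\cdot2^{-m}$, where the sum is over all $i$ with
$\mu_i/L\notin[10^{-5},10^5]$.
\end{lemma}
\begin{proof}
Let $U_i=X_i+Y_i$. For real $\phi$ with $\phi(0)=0$, the score $\phi(U_i)(X_i-Y_i)/U_i$
in~\eqref{eq:free} gives
\begin{equation}\label{eq:sec}
\Bigl(\sum_i\mu_i\beta_i^2\,\E\phi(U_i)\Bigr)^2\le\sum_i(\mu_i+\mu_i^2)\E\phi(U_i)^2 .
\end{equation}
Let $\gamma(k)=\binom km(2\eps)^m(1-2\eps)^{k-m}$ be the probability that thinning $k$
draws at rate $2\eps$ leaves $m$. Then $\E\gamma(U_i)=K_i[m]$,
$\gamma(k-1)\le2\gamma(k)$, and $k^2\gamma(k)\le(m+2)^2/(2\eps)^2$.

For $m\ge2$ and $b>0$ take $\phi(k)=\min\{\gamma(k+1),b\}/(k+1)$. By~\eqref{eq:poi},
$\mu_i\E\phi^2\le bK_i[m]$ and $\mu_i^2\E\phi^2\le4bK_i[m]$. So~\eqref{eq:sec} yields
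\begin{equation}\label{eq:cap}
\sum_i\beta_i^2\,\E\min\{\gamma(U_i),b\}\le\sqrt{5b\lambda_m}.
\end{equation}
For $m\ge1$ and $\phi=\gamma$, the right side of~\eqref{eq:sec} is at most
$16\sum_i\E[U_i^2\gamma(U_i)^2]$. Hence
\begin{equation}\label{eq:third}
\sum_i\mu_i\beta_i^2K_i[m]\lesssim m\sqrt{\lambda_m}.
\end{equation}

(a) By~\eqref{eq:cap} with $b=1$, Lemma~\ref{lem:crowd}(b) applies. Generate $W_i$ by
thinning $(X_i,Y_i)$. Let $g_i=\bar\beta_w$ if $w=W_i+(0,0,1)$ is crowded, and $g_i=0$
otherwise. By~\eqref{eq:poi},
$\eps\sum_i\mu_i\beta_i\E g_i=\eps\sum_i\mu_i\E g_i^2=\Sigma$. By~\eqref{eq:third},
\[
\sum_i\mu_i^2\beta_i^2\E g_i^2\lesssim
\sum_{w\text{ crowded}}w^0\bar\beta_w^2\,|w|\sqrt{\lambda_{|w|}}\lesssim\Sigma,
\]
because $m\sqrt{\lambda_m}\le m10^{-m}\lambda_m\lesssim\lambda_w$ for $m=|w|$. So
\eqref{eq:free} gives $\Sigma^2\lesssim\Sigma$.

(b) With $x=2\eps k/m$ we have $\gamma(k)\le(e^2xe^{-x})^m$. This is at most $400^{-m}$
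unless $x\in[10^{-4},20]$. Given that thinning leaves $m$ draws, $U_i-m$ is Poisson with
mean $(1-2\eps)\mu_i$. For the elements in question, Markov's or Chebyshev's inequality
puts $2\eps U_i/m$ outside $[10^{-4},20]$ with conditional probability at least $1/2$.
Thus $\E\min\{\gamma(U_i),400^{-m}\}\ge K_i[m]/2$. Now apply~\eqref{eq:cap} with
$b=400^{-m}$ and $\lambda_m<100^m$. \qed
\end{proof}

\subsection{Reduction to One Block}
By Lemma~\ref{lem:crowd}(a), the sparse $m<2\eps L_0$ contribute $O(1)$ to $J_s$. For
$L\in\{L_0,2L_0,4L_0,\dots\}$, let \emph{block} $L$ consist of the sparse
$m\in[2\eps L,4\eps L)$. Let $J^L$ be its contribution to $J_s$. Put
\[
\ell_i=1+\mu_i/L+|\ln(\mu_i/L)|,
\]
and let $h_L\le1$ be the least number such that
$|\E D|^2\le h_L^2\sum_l\ell_l^2\cost_l$ for all scores.

We claim that $\sum_Lh_L^2\le C$. For finitely many $L$ choose $0<h_L'<h_L$ and a score
with $\E D=h_L'^2\ge\sum_l\ell_l^2\cost_l$. Each $\sqrt{\cost_l}$ is a seminorm, and
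$\sum_L\ell_l^{-2}\le C$ for each $l$. By Cauchy--Schwarz, the sum of these scores has
total cost at most $C\sum_Lh_L'^2$. It has $\E D=\sum_Lh_L'^2$ and is not separating, so
the claim follows.

Fix a nonempty block and let $h=h_L+1/L$. It now suffices to prove
\begin{equation}\label{eq:goal}
J^L\lesssim h\sqrt{J^L}.
\end{equation}

\paragraph{Coordinates}
Put $\theta_i=\mu_i/\sqrt L$, $\delta_i=\beta_i\theta_i$ and
$\vartheta_i=(\theta_i,\delta_i)$. Dividing scores by $\sqrt L$, we write
$D=\sum_i\delta_ig_i$ from now on. Then
\begin{equation}\label{eq:H}
|\E D|^2\le h^2\sum_l\ell_l^3\bigl(\E|g_l|^2+\E|D-\E_lD|^2\bigr).
\end{equation}
For a rank-free score, with or without coins, the bracket may be replaced by
$(1+\delta_l^2)\E|g_l|^2$. Let $\Gamma=10^{-5}\sqrt L/20$, and for $0\le r\le8$ let
\[
I_r=[10^{-5}\sqrt L-r\Gamma,\ 10^5\sqrt L+r\Gamma],\qquad \cN_r=\{i:\theta_i\in I_r\}.
\]

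\paragraph{Negligible terms}
The block contains a sparse $m$, and
$K_i[m]\ge e^{-2\eps\mu_i}(2\eps\mu_i/m)^m\ge e^{-C\eps L\ell_i}$. Hence
\begin{equation}\label{eq:count}
\sum_ie^{-C\eps L\ell_i}\le e^{C\eps L},\qquad |\cN_8|\le e^{C\eps L}.
\end{equation}
Since $\eps$ is much smaller than $a$, the sums $\sum_{i\in\cN_8}e^{-a\Gamma^2}$ and
$\sum_ie^{-cL\ell_i+CaL}$ are exponentially small in $L$. This stays true if their terms
are multiplied by fixed powers of $L$, $\ell_i$ and $|\delta_i|\le\sqrt L\ell_i$. We call
such sums \emph{negligible}.

\paragraph{Tails}
Let $k/\sqrt L\in I_8$ and $\mathcal I=\mu_i-k+k\ln(k/\mu_i)$. By the Stirling and Chernoff
bounds, both $\sqrt k\Pr[N_i=k]$ and $\min\{\Pr[N_i\le k],\Pr[N_i\ge k]\}$ are at most
$e^{-\mathcal I}$. Moreover
\begin{equation}\label{eq:tail}
\mathcal I\ge
\begin{cases}
c(k/\sqrt L-\theta_i)^2&\text{if }i\in\cN_8,\\
cL\ell_i&\text{if }|k/\sqrt L-\theta_i|\ge\Gamma/2 .
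\end{cases}
\end{equation}
Split $(X_i,Y_i)$ into two independent halves. In each half, $2/\sqrt L$ times the
difference of the counts is an unbiased estimate of $\delta_i$. Let $\hat\delta_i$ be the
first estimate clipped to $\pm2\cdot10^5\sqrt L$, and let $\hat\delta_i'$ be the second.
Put $\hat\theta_i=N_i/\sqrt L$ and $\hat\vartheta_i=(\hat\theta_i,\hat\delta_i)$. By the
Bernstein and Chebyshev inequalities there is an absolute $r_0$ such that, for
$i\in\cN_8$ and all $r\ge0$,
\begin{equation}\label{eq:est}
\Pr[|\hat\vartheta_i-\vartheta_i|\ge r,\ \hat\theta_i\in I_8]\le Ce^{-cr^2},\qquad
\Pr[|\hat\vartheta_i-\vartheta_i|\le r_0]\ge\tfrac12 .
\end{equation}

\subsection{Terms of Second Order}
For a nonnegative vector $v=(v_j)_{j\in\cN_7}$ and $\zeta\in\mathbb R^2$, define
\[
\nu_b(\zeta)=\min_{j\in\cN_7}v_je^{b|\zeta-\vartheta_j|^2}.
\]

\begin{lemma}\label{lem:two}
Suppose $\cN_7$ is nonempty.
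\begin{enumerate}
\item[(a)] $|\delta_i|\le\Gamma$, and hence $|\beta_i|\le1/2$, for $i\in\cN_7$.
\item[(b)] A rank-free score with
$|g_i|\le(1+|\hat\delta_i'|)\,\nu_{12a}(\hat\vartheta_i)\one[\hat\theta_i\in I_5]$ has
$|\E D|\lesssim h\|v\|_2$.
\item[(c)] $\sum_{i\in\cN_4}\delta_i^2\,\nu_{6a}(\vartheta_i)\lesssim h\|v\|_2$.
\item[(d)] $\sum_{i\in\cN_4}\delta_i^2e^{-b|z-\theta_i|^2}\lesssim
\bigl(\sum_{j\in\cN_7}e^{-b|z-\theta_j|^2}\bigr)^{1/2}$ for $z\in\mathbb C$ and
$b\in\{a,2a\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Tile the plane by unit squares, and let $\kappa_i$ be the number of elements whose
$\vartheta$ lies in the square of $\vartheta_i$. We first show that a biased element must
be hidden among many others:
\begin{equation}\label{eq:mask}
\kappa_ie^{c\delta_i^2}\le C\sum_{l\in\cN_8}e^{-c|\vartheta_l-\vartheta_i|^2}
\qquad(i\in\cN_7).
\end{equation}
This is trivial when $|\delta_i|$ is bounded, so assume that it exceeds a large absolute
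constant. Use the score $g_l=\one[|\hat\vartheta_l-\vartheta_i|\le r_0+2]$. Call $l$ close
if $l\in\cN_8$ and $|\vartheta_l-\vartheta_i|\le|\delta_i|/2$. Let $\Pi$ be the sum of
$\E g_l$ over close $l$, and let $\Pi'$ be the sum of $(\ell_l+\delta_l^2)\E g_l$ over the
other $l$. By~\eqref{eq:est}, $\Pi\ge\kappa_i/2\ge1/2$.

If $\Pi'\le\Pi$, then~\eqref{eq:free} gives
$(|\delta_i|/2-1)^2\Pi^2\le(C+0.03\delta_i^2)\Pi$, which is false. So $\Pi'>\kappa_i/2$.
The part of $\Pi'$ outside $\cN_8$ is negligible. For each remaining $l$, the distance
$r=|\vartheta_l-\vartheta_i|$ exceeds $|\delta_i|/2$, and $|\delta_l|\le3r$. By
\eqref{eq:est}, its term is at most $Ce^{-cr^2-c\delta_i^2}$. This proves~\eqref{eq:mask}.

(a) By~\eqref{eq:mask} and~\eqref{eq:count}, $\delta_i^2\le C(1+\eps L)\le\Gamma^2$.

(b) Elements outside $\cN_6$ contribute a negligible multiple of $\|v\|_2^2$ to the sum
in~\eqref{eq:H}. For $i\in\cN_6$, \eqref{eq:est} gives
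$\E|g_i|^2\lesssim(1+\delta_i^2)\nu_{24a}(\vartheta_i)^2$. For these $i$, the terms
of~\eqref{eq:mask} outside $\cN_7$ are negligible. Therefore
\[
(1+\delta_i^2)\E|g_i|^2\lesssim
\frac1{\kappa_i}\sum_{j\in\cN_7}e^{-(c-48a)|\vartheta_i-\vartheta_j|^2}v_j^2 .
\]
Summing over $i$, one square at a time, gives $O(\|v\|_2^2)$.

(c) Apply (b) to
$g_i=\hat\delta_i'\,\nu_{12a}(\hat\vartheta_i)\one[\hat\theta_i\in I_5]$. Every
$\delta_i\E g_i$ is nonnegative. For $i\in\cN_4$ it is
$\gtrsim\delta_i^2\nu_{6a}(\vartheta_i)$, by~\eqref{eq:est}.

(d) Take $v_j=e^{-b|z-\theta_j|^2/2}$ in (c). Then
$\nu_{6a}(\vartheta_i)\ge e^{-b|z-\theta_i|^2}$, and $h\le2$. \qed
\end{proof}

\subsection{Extending the Optimal Guess to the Complex Plane}
Let $\hat f(w;\cdot)=\sqrt L\,f(w+(0,0,1);\cdot)$ if $|w|+1$ is in the block, and
$\hat f=0$ otherwise. Put $F_i=\E\hat f_i$, $H_i^2=\E\hat f_i^2$ and
$H^2=\sum_{i\in\cN_7}H_i^2$. By~\eqref{eq:poi} and~\eqref{eq:orth},
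\begin{equation}\label{eq:JL}
J^L=\eps\sum_i\delta_iF_i=\eps\sum_i\frac{\mu_i}LH_i^2,\qquad\text{so }H^2\lesssim J^L.
\end{equation}
By Cauchy--Schwarz and Lemma~\ref{lem:far}(b),
\begin{equation}\label{eq:out}
\eps\sum_{i\notin\cN_0}|\delta_iF_i|\le
\Bigl(J^L\sum_{m\ge2\eps L}5m2^{-m}\Bigr)^{1/2}\lesssim\sqrt{J^L}/L .
\end{equation}
This proves~\eqref{eq:goal} if $\cN_0$ is empty, so assume that it is not.

Write $z=x+\mathrm iy$ and $\db=(\partial_x+\mathrm i\partial_y)/2$. We work in the
rectangle $\cR=\{x\in I_3,\ |y|\le2\Gamma\}$, cut into strips
$S_k=\{z\in\cR:k\le\sqrt Lx\le k+1\}$. On $\cR$, the quantity $\xi=\sqrt Ly^2/(2x)$ lies
between $cy^2$ and $Cy^2$. Put
\[
e_k(z)=\poi(\sqrt Lz,k),\qquad \varphi_k=\sum_{j>k}e_j,\qquad
\text{so that }\varphi_k'=\sqrt Le_k .
\]

\begin{lemma}\label{lem:poi}
Let $z\in S_k$.
\begin{enumerate}
\item[(a)] $\sqrt L|e_k(z)|\ge ce^{0.9\xi}$.
\item[(b)] $|\varphi_k(z)-\varphi_k(\theta)|\ge c\min\{1,|z-\theta|\}e^{\xi/2}$ for all
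$\theta>0$.
\item[(c)] There is a function $\Delta_z$ with $|\Delta_z|\le Ce^\xi$ such that
$(\theta_i-z)\,\E\Delta_z(X_i+Y_i)=\varphi_k(\theta_i)-\varphi_k(z)$ for all $i$.
\end{enumerate}
\end{lemma}

Let $\psi_l(z)=e^{-c_1|z-\theta_l|^2}$ for $l\in\cN_4$, and $\psi_l(z)=e^{-c_1L\ell_l}$
otherwise. Put
\[
\alpha_l(z)^2=1+\frac{C_1\psi_l(z)^4}{\min\{1,|z-\theta_l|^2\}} .
\]
From now on $t$ denotes an integer within distance $2$ of $I_3$. By~\eqref{eq:tail} and
Lemma~\ref{lem:poi}(b), we can fix absolute $c_1,C_1$ so that, for $z\in S_k$ and
$|t-x|\le2$,
\begin{equation}\label{eq:psi}
\begin{gathered}
1+\frac{\varphi_k(\theta_l)(1-\varphi_k(\theta_l))}{|\varphi_k(\theta_l)-\varphi_k(z)|^2}
\le\alpha_l(z)^2,\\
\sqrt Le_k(\theta_l)\lesssim\psi_l(t)^4,\qquad \psi_l(z)^2\lesssim\psi_l(t).
\end{gathered}
\end{equation}
The product $\prod_l\alpha_l(z)$ will be the price of estimating a pole at $z$.

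We measure the local number of elements and the local size of $\hat f$ by
\[
\Omega_t=1+\sum_{l\in\cN_7}e^{-2a(t-\theta_l)^2},\qquad
B_t^2=\sum_{l\in\cN_7}e^{-a(t-\theta_l)^2/4}H_l^2 .
\]
We have
\begin{equation}\label{eq:sums}
\sum_tB_t^2\lesssim H^2,\qquad \sum_t\psi_l(t)\lesssim1,\qquad
\sum_l\ell_l^3(1+|\delta_l|)\psi_l(t)\lesssim\Omega_t ,
\end{equation}
where the last bound uses Lemma~\ref{lem:two}(d). Let $\kappa_j'$ count the $l\in\cN_7$
with $|\theta_l-\theta_j|\le1$. We fix the vector $v$ in the definition of $\nu$ by
\[
v_j^2=H_j^2+\frac1{\kappa_j'}\sum_{l\in\cN_7}e^{-a(\theta_j-\theta_l)^2/8}H_l^2 .
\]
Summing over unit intervals gives $\|v\|_2\lesssim H$. Since
$\Omega_t\gtrsim\kappa_j'e^{-4a(t-\theta_j)^2}$ and
$(t-\theta_l)^2\ge(\theta_j-\theta_l)^2/2-(t-\theta_j)^2$, we also have
\begin{equation}\label{eq:env}
B_t\Omega_t^{-1/2}\lesssim v_je^{3a(t-\theta_j)^2}\qquad(j\in\cN_7).
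\end{equation}
Finally, let $\cX$ be the union of the discs $|z-\theta_l|\le\min\{1,|\delta_l|\}$ over
$l\in\cN_4$.

\begin{lemma}\label{lem:ext}
There is a smooth $F:\mathbb C\to\mathbb C$ with the following properties, where $z\in\cR$
and $|t-x|\le2$.
\begin{enumerate}
\item[(a)] $|F(z)|\lesssim e^{ay^2}B_t\Omega_t^{-1/2}$.
\item[(b)] $|F_i-F(\theta_i)|\lesssim|\delta_i|\,\nu_{6a}(\vartheta_i)$ for $i\in\cN_3$.
\item[(c)] $|\db F(z)|\lesssim e^{2ay^2}B_t\Omega_t^{-3/2}$. If $z\notin\cX$, the same
bound holds for $|\db F(z)|\prod_l\alpha_l(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $(z,d)\in\mathbb C^2$, let $K_{z,d}$ be the product of three Poisson measures with
complex means $\eps\sqrt L\,(\frac{z+d}2,\frac{z-d}2,z)$. It has total mass $1$, and
$K_{\vartheta_l}=K_l$. Put $\|M\|_l^2=\sum_w|M(w)|^2/K_l(w)$. By~\eqref{eq:poi} and
Lemma~\ref{lem:two}(a),
\begin{equation}\label{eq:chi}
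\|K_{z,d}\|_l^2\le\exp\bigl(C\eps(|z-\theta_l|^2+|d-\delta_l|^2)\bigr)\qquad(l\in\cN_7).
\end{equation}
Let $[M\mid M_1\cdots M_{n-1}]$ be the integral of $\hat f$ against
$M\otimes M_1\otimes\dots\otimes M_{n-1}$. It is symmetric and multilinear in the $M_l$, so
we may put any homogeneous polynomial of degree $n-1$ in measures after the bar. We have
$F_i=[K_i\mid\prod_{l\ne i}K_l]$, and by Cauchy--Schwarz
\begin{equation}\label{eq:cs}
\Bigl|\Bigl[M\Bigm|\prod_{l\ne j}M_l\Bigr]\Bigr|\le H_j\|M\|_j\prod_{l\ne j}\|M_l\|_l .
\end{equation}

We would like to divide $\prod_lK_l$ by $K=K_{z,d}$, so we first subtract a term that
makes the division exact. Let $\cS=\{l\in\cN_4:|\delta_l|\le1\}$. Put
$\rho_l=e^{-a|z-\theta_l|^2}$ for $l\in\cS$, and $\rho_l=0$ otherwise. Consider the
polynomial
\[
\mathcal P=\frac{\prod_lK_l-\prod_l(K_l-\rho_lK)}{K}
=\int_0^1\sum_j\rho_j\prod_{l\ne j}(K_l-r\rho_lK)\,dr .
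\]
Define $F(z,d)=[K\mid\mathcal P]$ and $F(z)=F(z,0)$. Since $\hat f$ is bounded, $F(z,d)$
is a polynomial in the $\rho_l$ whose coefficients are entire in $(z,d)$. If $i\in\cS$ and
$(z,d)=\vartheta_i$, then $K_i-\rho_iK=0$. So $F(\vartheta_i)=F_i$. Also, with $d=0$,
\begin{equation}\label{eq:dbar}
\db F=\sum_j\db\rho_j\,\Bigl[K\Bigm|\prod_{l\ne j}(K_l-\rho_lK)\Bigr].
\end{equation}

Let $\rho=\sum_l\rho_l$ and $\bar\rho=\sum_{l\in\cN_7}e^{-a|z-\theta_l|^2}$. The terms
outside $\cN_4$ are negligible, so Lemma~\ref{lem:two}(d) gives
$\bar\rho-\rho\lesssim1+\sqrt{\bar\rho}$. This yields the first two of the bounds
\begin{equation}\label{eq:rho}
\bar\rho-\rho\lesssim\sqrt{1+\rho},\qquad \Omega_t\lesssim e^{ay^2}(1+\rho),\qquad
\sum_j\rho_j^{3/4}H_j\lesssim\sqrt\rho\,B_t ,
\end{equation}
and the third is Cauchy--Schwarz. For $l\in\cS$ and $|d|\le2$, \eqref{eq:chi} gives
$\|K\|_l^2\le\frac32\rho_l^{-1/4}$. Hence for $0\le r\le1$,
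\begin{equation}\label{eq:contr}
\|K_l-r\rho_lK\|_l^2=1-2r\rho_l+r^2\rho_l^2\|K\|_l^2\le1-r\rho_l/2 .
\end{equation}

(a) By~\eqref{eq:cs}, \eqref{eq:contr} and~\eqref{eq:rho}, for all $|d|\le2$,
\[
|F(z,d)|\lesssim\sum_j\rho_j^{3/4}H_j\int_0^1e^{-r\rho/4}dr
\lesssim\frac{B_t}{\sqrt{1+\rho}}\lesssim e^{ay^2}B_t\Omega_t^{-1/2}.
\]

(b) The last display and~\eqref{eq:env} give
$|F(\theta_i,d)|\lesssim\nu_{6a}(\vartheta_i)$ for $|d|\le2$. If $i\in\cS$, apply the
Schwarz lemma in $d$. If $|\delta_i|>1$, it suffices to bound $|F_i|$. Exchanging the roles
of $i$ and $j\in\cN_7$ in~\eqref{eq:cs} gives
\[
|F_i|\le H_j\|K_i\|_j\|K_j\|_i\le v_je^{C\eps|\vartheta_i-\vartheta_j|^2},
\]
so $|F_i|\le\nu_{6a}(\vartheta_i)$.

(c) We have $|\db\rho_j|=a|z-\theta_j|\rho_j$, so
$|\db\rho_j|\,\alpha_j\|K\|_j\lesssim\rho_j^{3/4}$. By~\eqref{eq:dbar}, \eqref{eq:cs}
and~\eqref{eq:contr}, $|\db F|\lesssim\sqrt\rho\,B_te^{-\rho/4}$.

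Now let $z\notin\cX$, and write $r=|z-\theta_l|$. If $l\in\cS$, then $|\delta_l|\le r$, so
$\|K\|_l^2\le1/\rho_l$ by~\eqref{eq:chi}. Hence
$\|K_l-\rho_lK\|_l^2\le1-\rho_l\le ar^2$. As $a$ is small,
\[
\|K_l-\rho_lK\|_l^2\,\alpha_l^2\le1-\rho_l+C_1a(1+r^2)e^{-4c_1r^2}\le1-\rho_l/2 .
\]
If $l\notin\cS$, then $r\ge1$. So
$\prod_{l\notin\cS}\alpha_l^2\lesssim e^{C_1(\bar\rho-\rho)}$, and altogether
\[
|\db F|\prod_l\alpha_l\lesssim\sqrt\rho\,B_t\,e^{-\rho/4+O(\sqrt{1+\rho})}.
\]
Both bounds are $\lesssim B_t(1+\rho)^{-3/2}$, and~\eqref{eq:rho} completes the proof. \qed
\end{proof}

\subsection{From the Extension to a Score}
\proofof{Lemma~\ref{lem:main}}
It remains to prove~\eqref{eq:goal}. We first cut $F$ off. The entire function
$\omega(z)=\sqrt{a/\pi}\int_{I_1}e^{-a(z-r)^2}dr$ takes values in $[0,1]$ on the real line,
and $1-\omega\le2e^{-a\Gamma^2}$ on $I_0$. Also $|\omega|\le e^{ay^2}$ everywhere, and
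$|\omega|\le2e^{ay^2-a\Gamma^2}$ if $x\notin I_2$. Let $\chi$ be a smooth function with
values in $[0,1]$ and gradient at most $1$, supported in $\cR$ and equal to $1$ on
$\{x\in I_2,|y|\le\Gamma\}$. Put $A=\chi\omega F$.

By~\eqref{eq:JL} and~\eqref{eq:out}, $J^L/\eps$ differs from
$\sum_i\delta_i\chi(\theta_i)\omega(\theta_i)F_i$ by $O(\sqrt{J^L}/L)$. By
Lemmas~\ref{lem:ext}(b) and~\ref{lem:two}(c), this sum differs from
$\sum_i\delta_iA(\theta_i)$ by $O(hH)$. So it suffices to show
\begin{equation}\label{eq:last}
\Bigl|\sum_i\delta_iA(\theta_i)\Bigr|\lesssim hH .
\end{equation}

We use a weighted Cauchy--Pompeiu formula, in the spirit of~\cite{ba}. For $\theta>0$,
\begin{equation}\label{eq:cp}
A(\theta)=\sum_ke_k(\theta)\left(\frac1{2\pi}\int_{x=\frac{k+1}{\sqrt L}}
\frac{A(z)\,dy}{z\,e_k(z)}+\frac1\pi\int_{S_k}\frac{\db A(z)\,dx\,dy}{e_k(z)(\theta-z)}\right).
\end{equation}
To see this, consider the kernel that equals $e_k(\theta)/(e_k(z)(\theta-z))$ on $S_k$. It
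is $1/(\theta-z)$ plus a function that is holomorphic on each strip. Its jump from $S_k$ to
$S_{k+1}$ is $e_k(\theta)/(ze_k(z))$. So its distributional $\db$ derivative consists of
a mass $-\pi$ at $\theta$ and half of the jump on each line. Pairing with $A$
gives~\eqref{eq:cp}.

Insert~\eqref{eq:cp} into~\eqref{eq:last}, and write
$\db A=\omega F\db\chi+\chi\omega\db F$. Split the integral of the last term between
$\cX$ and its complement. This gives four parts.

\smallskip\noindent{\it The line integrals.}
Let $g(k)$ be the first term in the bracket of~\eqref{eq:cp}. This part equals
$\sum_i\delta_i\E g(N_i)$. By Lemmas~\ref{lem:poi}(a) and~\ref{lem:ext}(a),
$|g(k)|\lesssim B_t\Omega_t^{-1/2}$ for $t=\lfloor k/\sqrt L\rfloor$. By~\eqref{eq:env}
and Lemma~\ref{lem:two}(b), this part is $O(hH)$.

\smallskip\noindent{\it The cutoff.}
Where $\db\chi\ne0$, we have $x\notin I_2$ or $|y|\ge\Gamma$. In both cases
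$|\omega F/e_k|\lesssim\sqrt LHe^{-a\Gamma^2}$. Also
$\int_\cR|\theta-z|^{-1}dx\,dy\lesssim\sqrt L$. By~\eqref{eq:psi}, this part is a
negligible multiple of $H$.

\smallskip\noindent{\it The set $\cX$.}
Put $G_t=B_t\Omega_t^{-3/2}$. The integral of $|\theta_i-z|^{-1}$ over the disc of $l$ is
at most $2\pi|\delta_l|$. So this disc contributes
$O\bigl(G_t\sum_i|\delta_l\delta_i|\psi_i(t)\bigr)$, where $t=\lfloor\theta_l\rfloor$. The
elements $i\notin\cN_4$ contribute a negligible multiple of $H$ in total. For the others
use $|\delta_l\delta_i|\le\delta_l^2+\delta_i^2$ and $\psi_l(t)\gtrsim1$. By
\eqref{eq:sums}, \eqref{eq:env} and Lemma~\ref{lem:two}(c), their total is
\[
\lesssim\sum_tG_t\Omega_t\sum_{i\in\cN_4}\delta_i^2\psi_i(t)
\lesssim\sum_{i\in\cN_4}\delta_i^2\,\nu_{6a}(\vartheta_i)\lesssim hH .
\]

\smallskip\noindent{\it The poles outside $\cX$.}
This is where the rank enters. For $z\in S_k\setminus\cX$ and $\zeta=\varphi_k(z)$, put
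\[
r_z(R)=\frac{(1-\zeta)^R(-\zeta)^{n-1-R}}{\prod_l(\varphi_k(\theta_l)-\zeta)} .
\]
Given $N_i=k$,
\begin{equation}\label{eq:prod}
r_z(R_i)=\frac1{\varphi_k(\theta_i)-\zeta}\prod_{l\ne i}
\frac{\one[N_l>k]-\zeta}{\varphi_k(\theta_l)-\zeta}.
\end{equation}
The factors of the product have mean $1$, and they are independent of each other and of
$(X_i,Y_i)$. So $\Delta_z(X_i+Y_i)r_z(R_i)$ has conditional mean $1/(\theta_i-z)$. The
fourth part is therefore $\E D$ for the score
\[
g_i=\frac1\pi\int_{S_{N_i}\setminus\cX}\frac{(\chi\omega\db F)(z)}{e_{N_i}(z)}\,
\Delta_z(X_i+Y_i)\,r_z(R_i)\,dx\,dy .
\]

Write $\|\cdot\|$ for the $L^2$ norm. By~\eqref{eq:psi} and Lemma~\ref{lem:poi}(b), the
conditional norm of~\eqref{eq:prod} is $\lesssim e^{-\xi/2}\prod_l\alpha_l$. Let
$t=\lfloor k/\sqrt L\rfloor$. By Minkowski's inequality and Lemmas~\ref{lem:poi}
and~\ref{lem:ext}(c), the norm of $g_i$ given $N_i=k$ is
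\[
\lesssim\sqrt L\int_{S_k}e^{3ay^2-0.4\xi}\,G_t\,dx\,dy\lesssim G_t .
\]
For $l\ne i$, passing to $g_i-\E_lg_i$ centers the $l$th factor of~\eqref{eq:prod}. This
replaces $\alpha_l$ in the bound by
$(\alpha_l^2-1)^{1/2}\lesssim\alpha_l\psi_l(z)^2\lesssim\alpha_l\psi_l(t)$.

Let $g_i^t=g_i\one[\lfloor\hat\theta_i\rfloor=t]$. This event has probability
$O(\psi_i(t)^4)$ where $g_i\neq0$. Hence, for all $l$ including $l=i$,
\[
\|g_i^t\|\lesssim\psi_i(t)^2G_t,\qquad
\|g_i^t-\E_lg_i^t\|\lesssim\psi_i(t)\psi_l(t)G_t .
\]
By~\eqref{eq:sums}, $\|g_l\|+\|D-\E_lD\|\lesssim\sum_t\psi_l(t)\Omega_tG_t$. By
Cauchy--Schwarz and~\eqref{eq:sums} again, the sum in~\eqref{eq:H} is
\[
\lesssim\sum_t\Omega_t^2G_t^2\sum_l\ell_l^3\psi_l(t)\lesssim\sum_t\Omega_t^3G_t^2
=\sum_tB_t^2\lesssim H^2 .
\]
So $|\E D|\lesssim hH$. This proves~\eqref{eq:last}, hence~\eqref{eq:goal} and the lemma.
\qed

\section{Conclusions and Open Directions}
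For a pair known up to relabeling, the counts and the rank of a single element determine
the sample complexity up to a constant factor. Our constants are very large, and we have
not tried to optimize them or the time needed to find a separating score. Two natural
extensions are the exact dependence on a small error probability, and training and test
samples of different sizes.

\appendix
\section{Proofs From Section~\ref{sec:pre}}
\proofof{Lemma~\ref{lem:J}}
(a) Let $k=100s^*$. We may assume $k\le\eps s$. Let $b$ be the expected squared posterior
mean of the sign of one sample, given its label and $k-1$ other signed samples. More
information can only increase this quantity. The observer has at least $k$ visible signs
with probability at least $1/2$, so $J_s\ge\eps sb$.

Compare $k$ signed samples with the same labels carrying independent fair signs. A sign
with mean $x$ has Kullback--Leibler divergence at most $x^2$ from a fair sign. By the chain
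rule, the divergence of the first law from the second is at most $kb$.

Except with probability $2e^{-46}$, each sign occurs at least $2s^*$ times. Form the two
training sets from the $+$ and the $-$ samples. Form the test set either from further $+$
samples or from further $-$ samples. With the true signs, these two inputs are instances
with $T=P$ and $T=Q$. With independent signs, they have the same law. By the definition of
$s^*$ and the triangle inequality, the two laws of signed samples are at total variation
distance at least $0.16$. Pinsker's inequality gives $kb\ge1/20$, so
$2000s^*J_s\ge\eps s$.

(b) The observer can thin the first batch to generate the ranked signatures at scale $s'$.
Since the posterior mean minimizes squared error, every bounded real score satisfies
\[
J_s\ge\sum_i\E[W_i^0(2\beta_ig_i-g_i^2)]=\eps s\sum_i(p_i+q_i)\E[2\beta_ig_i-g_i^2].
\]
Optimizing each value $g(\sigma)$ gives $(\eps s/s')\Phi_{s'}$. \qed

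\proofof{Lemma~\ref{lem:crowd}}
Let $Z$ be the number of $i$ with $W_i=w$, and let $Z'$ be the sum of their $\beta_i$.
These elements share one guess $f$. By~\eqref{eq:orth},
\[
J(w)=w^0\E[2fZ'-f^2Z]\le w^0\E[Z'^2/Z].
\]
Part (a) follows from $Z'^2/Z\le\sum_i\beta_i^2\one[W_i=w]$.

For (b), let $w$ be crowded and $m=|w|\ge2$. The elements with $|\beta_i|>1/2$ contribute
at most $4V_m\le\lambda_m/2$ to $\lambda_m$. The others have $K_i(w)\ge8^{-m}K_i[m]$. This
bounds $\lambda_w$. For $m=1$ we have $w=(0,0,1)$ and $\lambda_w=\lambda_1/2$.

Next, $\E Z'^2\le\lambda_w^2\bar\beta_w^2+V_m$, $Z'^2/Z\le Z$, and
$\Pr[Z<\lambda_w/2]\le e^{-\lambda_w/8}$. Hence
\[
\E[Z'^2/Z]\le2\lambda_w\bar\beta_w^2+(2V_m+C)/\lambda_w .
\]
The last term is at most $C(8/10)^m$; for $m=1$ use $V_1\le\lambda_1$. There are at most
$(m+1)^2$ triples with $|w|=m$, and $w^0\le m$, so these errors have a bounded sum. \qed

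\section{Poisson Probabilities at Complex Points}
\proofof{Lemma~\ref{lem:poi}}
Write $\varphi=\varphi_k$. We have $c\sqrt L\le x\le C\sqrt L$, $|y|\le x/6$ and
$|k-\sqrt Lx|\le1$.

(a) We have $|\varphi'(z)|=\varphi'(x)(1+y^2/x^2)^{k/2}$. By Stirling's formula,
$c\le\varphi'\le C$ on $[x-1,x+1]$. Now use $\ln(1+b)\ge0.98b$ for $0\le b\le1/36$.

(b) By symmetry assume $y\ge0$. The formula in (a) gives
$|\varphi'(x+\mathrm iy')|\le|\varphi'(z)|e^{-cy(y-y')}$ for $0\le y'\le y$. Let $y_0$ be a
large absolute constant, and suppose first that $y\ge y_0$. On the segment from
$x+\mathrm iy/2$ to $z$, the function
$\gamma(\zeta)=\varphi''(\zeta)/\varphi'(\zeta)=(k-\sqrt L\zeta)/\zeta$ satisfies
$cy\le|\gamma|\le Cy$ and $|\gamma'|\le C$. Integrate
$\varphi'=(\varphi'/\gamma)'+\varphi'\gamma'/\gamma^2$ along this segment, and bound
$\varphi'$ directly on the segment from $x$ to $x+\mathrm iy/2$. This gives
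\[
\Bigl|\varphi(z)-\varphi(x)-\frac{\varphi'(z)}{\gamma(z)}\Bigr|\le\frac{C|\varphi'(z)|}{y^3}.
\]
So $|\varphi(z)-\varphi(x)|\ge ce^{0.9\xi}/y\ge e^{\xi/2}+1$. This suffices, since
$\varphi(x),\varphi(\theta)\in[0,1]$.

Now let $y\le y_0$. For $0\le y'\le y$, the modulus of $\varphi'(x+\mathrm iy')$ lies in
$[c,C]$. Its argument is $k\arctan(y'/x)-\sqrt Ly'$, which has size at most $C/\sqrt L$.
Hence $|\varphi(z)-\varphi(x)|\le Cy$ and
$|\varphi(z)-\varphi(\theta)|\ge\mathrm{Im}\,\varphi(z)\ge cy$. Since $\varphi$ increases
on the positive axis,
\[
c\min\{1,|x-\theta|\}\le|\varphi(x)-\varphi(\theta)|\le|\varphi(z)-\varphi(\theta)|+Cy .
\]
Together these bounds prove (b).

(c) The divided difference is $\sqrt L\int_0^1e_k(r\theta_i+(1-r)z)\,dr$, and the integrand
equals $\sum_{j\le k}e_j(r\theta_i)e_{k-j}((1-r)z)$. By Poisson thinning we may take
\[
\Delta_z(U)=\sqrt L\int_0^1\sum_{j\le\min\{k,U\}}\binom Ujr^j(1-r)^{U-j}\,
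e_{k-j}((1-r)z)\,dr .
\]
Since $\sqrt L(|z|-x)\le\xi$, every $j$ satisfies
$|e_j((1-r)z)|\le e^\xi e_j((1-r)|z|)\le Ce^\xi((1-r)L)^{-1/2}$. Integrating over $r$ gives
$|\Delta_z|\le Ce^\xi$. \qed

\section{Lower Bound for Low-Frequency Pairs}
\proofof{Theorem~\ref{thm:light}(b)}
Let $s=\min\{\tm,1/\|P+Q\|_\infty\}$ and $M_{r,j}=\sum_i\mu_i^r\beta_i^j$. Then
$\mu_i\le1$, so $M_{r,0}$ is nonincreasing in $r$ and
$\lambda_m\ge(2\eps)^mM_{m,0}/(2\,m!)$. Also $M_{1,1}=0$, and
$M_{r,1}^2+M_{r,2}^2\le r^rM_{r,0}\le e^rr!\,M_{r,0}$ for $r\ge2$. For $m\ge2$ this gives
\[
V_m\le\frac{(2\eps)^m}{m!}M_{m,2}\le\sqrt{2(2e\eps)^m\lambda_m}.
\]
By Lemma~\ref{lem:crowd}(a), the sparse $m$ contribute $O(1)$ to $J_s$. Moreover
Lemma~\ref{lem:crowd}(b) applies.

Expand $e^{-2\eps\mu_i}$ and use $(m+k)!\le2^{m+k}m!\,k!$. For $m\ge1$ we get
\[
\Bigl|\sum_i\beta_iK_i[m]\Bigr|\le\sum_{k\ge0}\frac{(2\eps)^{m+k}}{m!\,k!}|M_{m+k,1}|
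\le C\sqrt{(4e\eps)^m\lambda_m}.
\]
For $|w|=m$, the ratio $K_i(w)/K_i[m]$ is an $m$-Lipschitz function of $\beta_i$ with
values in $[0,1]$. It is constant for $w=(0,0,1)$. Comparing it with its value at
$\beta=0$ gives $(\lambda_w\bar\beta_w)^2\le Cm^2(4e\eps)^m\lambda_m$ for crowded $w$. Thus
$\Sigma\le C\sum_mm^5(32e\eps)^m=O(1)$. So $J_s=O(1)$, and Lemma~\ref{lem:J}(a) completes
the proof. \qed

\section{The Rank Is Necessary}
\proofof{Theorem~\ref{thm:rank}}
Fix a large constant $C_0$, then a constant $b>e\sqrt{C_0}$, and let $k\to\infty$. Put
$\gamma=b^{-k}$, $G=\lceil C_0^k\gamma^{-2}\rceil$, $L=G^4$ and $L_r=L(1+r/G)$. There are
$G$ groups of $k+1$ elements. For $1\le r\le G$ and $0\le j\le k$, element $j$ of group $r$
has
\[
\mu=L_r+\frac jk\sqrt L,\qquad \mu\beta=\sqrt L\,\delta_j,\qquad
\delta_j=\gamma(-1)^j\binom kj2^{-k}.
\]
Since $\sum_j\delta_j=0$, these values define a pair $(P,Q)$ at the scale
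$s=\frac12\sum_i\mu_i$. We have $\log s=O(k)$. Since
$\Phi_{s'}\le(s'/s)\sum_i\mu_i\beta_i^2$, we also have $\tau\ge s/(G\gamma^2)\to\infty$.

We first show that $\tau\le s$. If $|N_i-L_r|\le\sqrt L$, let $\phi_j$ be the probability
that an independent count of element $j$ of group $r$ exceeds the value $N_i$. Put
$R'=R_i-(k+1)(G-r)$. Let $g_i=(1-\phi_0)^{R'}(-\phi_0)^{k-R'}$ if $0\le R'\le k$, and
$g_i=0$ in all other cases. Then $|g_i|\le1$.

Except with probability $CkGe^{-cG^2}$, every count is within $L/(3G)$ of the $L_r$ of its
group. On this event, for $i$ in group $r$,
\[
g_i=\one[|N_i-L_r|\le\sqrt L]\prod_l\bigl(\one[N_l>N_i]-\phi_0\bigr),
\]
where $l$ runs over the other elements of the group. Given such an $N_i$, the product has
mean zero unless $i$ is element $0$. In that case its mean is
$\prod_{j\ge1}(\phi_j-\phi_0)\ge\prod_{j\ge1}(cj/k)\ge(c/e)^k$. Hence
$\sum_i\mu_i\beta_i\E g_i\ge G\sqrt L\gamma c^k$, while $\sum_i\mu_i\E g_i^2\le3G(k+1)L$.
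For large $C_0$ this gives $\Phi_s\ge1$.

Now delete the rank, and consider a scale $\Lambda s$. Fix a group $r$. Let $M_{z,d}$ be
the product Poisson measure of $(X,Y,N)$ for an element with $\mu=L_r+\sqrt Lz$ and
$\mu\beta=\sqrt Ld$ at scale $s$. Let $\|M\|^2=\sum|M|^2/M_{0,\delta_0}$. Applying
Cauchy--Schwarz across the groups gives
\[
\Phi^\circ_{\Lambda s}\le\Lambda G\max_r\Bigl\|\sum_j\delta_jM_{j/k,\delta_j}\Bigr\|^2 .
\]
Suppose $\Lambda\le ck/b^2$. By~\eqref{eq:poi}, $\|M_{z,d}\|\le e^k$ for complex
$|z|\le b+1$ and $|d|\le1$. By the Schwarz lemma, replacing each $M_{j/k,\delta_j}$ by
$M_{j/k,0}$ changes the sum by at most $2e^k\gamma^2$ in norm. What remains is
$\gamma2^{-k}$ times a $k$th finite difference with step $1/k$. By Cauchy's estimate, its
norm is at most $\gamma k^{-k}k!\,b^{-k}e^k$. The whole sum therefore has norm at most
$3\gamma(e/b)^k$, and for large $k$
\[
\Phi^\circ_{\Lambda s}\le18\Lambda\,(C_0e^2/b^2)^k<1 .
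\]
So $\tau^\circ=\Omega(ks)=\Omega(\tau\log\tau)$, and Theorem~\ref{thm:main} gives the
result. \qed
\end{document}
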